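# A Sharp Coherence Threshold for Detecting Dictionary Atoms with Sparse Combinatorial Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse combinatorial autoencoder (SCA) of Narayan and Abbeel forms \(H\) features by multiplying \(\kappa\) neurons at a time from a layer of \(O(H^{1/\kappa})\) neurons. We determine how much of this saving survives when the features are prescribed. We are given \(H\) unit vectors, called atoms, with coherence at most \(\mu\). Every atom must have a product neuron that responds to it at least twice as strongly as to any other atom. For fixed \(\kappa\ge2\) and \(0<\mu<1\), sigmoid or soft-rectified neurons, and weighted inputs of size \(H^{o(1)}\), we prove that the worst-case number of neurons is \(H^{\alpha+o(1)}\), where

\[
\alpha=\max\left\{\frac1\kappa,\ \frac{1+\mu}{1+\mu+\kappa(1-\mu)}\right\}.
\]

In this model the full saving is therefore available for every dictionary exactly when \(\mu\le 1/(2\kappa-1)\). For pairs of sigmoid neurons, we prove that the threshold \(\mu=1/3\) persists with no restriction on the weights.

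## 1 Introduction

A sparse autoencoder (SA) devotes one neuron to each feature, so its cost grows linearly with the size of its dictionary. Narayan and Abbeel [1] proposed training a small layer instead and treating all products of \(\kappa\) of its neurons as features. With \(\kappa=2\), about \(\sqrt H\) neurons yield \(H\) features, which then initialize an ordinary SA. Product-key memories [2] and Kronecker-factored autoencoders [3] rely on similar factorizations.

Counting shows that the number of neurons cannot fall below \(H^{1/\kappa}\). It does not show whether that many neurons can produce the features one wants. We study the simplest form of this question, in which each input is a single atom of a given dictionary and every atom needs its own detector. An SA solves this task with \(H\) neurons.

The closest techniques come from similarity search. A random Gaussian halfspace of small measure \(p\) that contains one unit vector contains another at inner product \(\mu\) with probability about \(p^{(1-\mu)/(1+\mu)}\). Estimates of this kind underlie rounding and filtering methods [4, 5]. They give our task the exponent \((1+\mu)/(\kappa(1-\mu))\), which for \(\kappa=2\) saves nothing once \(\mu\ge1/3\). Becker et al. [6] showed that product codes can stand in for independent random filters. Andoni and Razenshteyn [7] improved hashing exponents by recentering on clusters of the data. Our construction uses versions of both ideas. Other work counts the hyperplanes needed to separate points when a cell may have any number of sides [8], or the dimension needed to compute conjunctions of superposed features [9]. We know of no earlier lower bound for our task beyond counting.

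**Contributions.** For networks whose weighted inputs have size \(H^{o(1)}\), we find the optimal worst-case exponent for every fixed \(\kappa\) and \(\mu\). We (1) exhibit dictionaries in dimension \(O(\log^2H)\) that require \(H^{\alpha-o(1)}\) neurons, and (2) show that \(H^{\alpha+o(1)}\) neurons suffice for every dictionary in every dimension. For \(\kappa=2\), the exponent is \(1/2\) up to \(\mu=1/3\) and \((1+\mu)/(3-\mu)\) afterwards. We also (3) show that pairs of sigmoid neurons with arbitrary weights can require \(H^{4\mu/(1+5\mu)-o(1)}\) neurons when \(\mu>1/3\). These results concern what an SCA can represent, rather than the behavior of gradient descent.

## 2 Sparse Combinatorial Autoencoders

An SCA encoder of *width* \(h\) has neurons \(z_j(x)=g(\langle v_j,x\rangle+b_j)\) for \(1\le j\le h\). It has one *product neuron*

\[
o_S(x)=\prod_{j\in S}z_j(x)
\]

for each set \(S\) of \(\kappa\) indices. As in [1], \(g\) is the sigmoid \(\sigma(u)=1/(1+e^{-u})\) or the soft rectifier \(\ln(1+e^u)\). In both cases \(\sigma(u)\le g(u)\le e^u\), and \(\ln g\) is 1-Lipschitz.

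A *dictionary of coherence at most \(\mu\)* is a set \(X\subset\mathbb R^n\) of \(H\) unit vectors with \(|\langle x,y\rangle|\le\mu\) for distinct \(x,y\in X\). A neuron with output \(o\) *detects* the atom \(x\) if

\[
o(x)\ge\tfrac12\qquad\text{and}\qquad o(y)\le\tfrac12\,o(x)\quad\text{for all }y\in X\setminus\{x\}.
\]

An SCA *detects \(X\)* if every atom is detected by some product neuron. One neuron detects at most one atom, so this requires \(h\ge H^{1/\kappa}\).

The *gain* of the SCA is \(\max_{j,\,x\in X}|\langle v_j,x\rangle|\). It is at most the largest weight norm, which weight decay controls. Biases are unrestricted.

Throughout, \(\kappa\ge2\) and \(0<\mu<1\) are fixed, \(H\) is sufficiently large, and implicit constants depend only on \(\kappa\) and \(\mu\). We write \(G\) for a standard Gaussian vector and set

\[
L=\ln H,\qquad \lambda=\frac{1+\mu}{1-\mu},\qquad \alpha=\max\left\{\frac1\kappa,\frac{\lambda}{\lambda+\kappa}\right\}.
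\]

Thus \(\alpha\) is the least number satisfying

\[
\kappa\alpha\ge1\qquad\text{and}\qquad\kappa\alpha\ge\lambda(1-\alpha).\tag{1}
\]

| | Largest \(\mu\) with \(\alpha=1/\kappa\) | \(\alpha\) at \(\mu=0.1\) | \(\alpha\) at \(\mu=0.5\) | \(\alpha\) at \(\mu=0.9\) |
|---|---|---|---|---|
| \(\kappa=2\) | 1/3 | 1/2 | 3/5 | 19/21 |
| \(\kappa=3\) | 1/5 | 1/3 | 1/2 | 19/22 |
| \(\kappa=4\) | 1/7 | 1/4 | 3/7 | 19/23 |

**Table 1:** Optimal width exponents at gain \(H^{o(1)}\), for the values of \(\kappa\) used in [1].

## 3 Hard Dictionaries

**Motivation.** A product neuron sees only a \(\kappa\)-dimensional projection of its input. If an atom has many neighbors, one of them usually has almost the same projection. The exception is a subspace that is unusually well aligned with the atom, and a narrow network cannot supply such a subspace for each of many unrelated atoms.

Let \(n=\lceil L^2\rceil\), and let \(M,N\) be positive integers with \(M(N+1)\le H/2\). A *block* consists of an *anchor* \(x\), uniform on the unit sphere of \(\mathbb R^n\), and \(N\) *satellites*

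\[
y=\mu x+\sqrt{1-\mu^2}\,e,
\]

where the vectors \(e\) are independent and uniform on the unit sphere of \(x^\perp\). The random dictionary \(X(M,N)\) consists of \(M\) independent blocks, the \(n\) standard basis vectors, and enough independent uniform *background atoms* to reach size \(H\). There are at least \(H/3\) background atoms.

This dictionary has coherence at most \(\mu\) with probability \(1-o(1)\). Indeed, a uniform unit vector \(w\in\mathbb R^m\) satisfies

\[
\Pr[|\langle w,u\rangle|>\delta]\le2e^{-m\delta^2/2}\tag{2}
\]

for each unit vector \(u\). By a union bound, satellites of the same anchor have inner product \(\mu^2+o(1)\). An anchor has inner product exactly \(\mu\) with its satellites, and all remaining inner products are \(o(1)\).

Put \(R=2\kappa\sqrt L\). The following lemma describes a block under a fixed projection.

**Lemma 1.** *Let \(\Pi\) be a fixed \(\kappa\times n\) matrix with orthonormal rows. Let \(x\) be an anchor, \(y\) one of its satellites, and \(\xi=\sqrt n\,\Pi x\).*

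*(a) We have \(\Pr[\|\xi\|>R]\le H^{-\kappa-1}\). On the ball of radius \(R\), the density of \(\xi\) is \(O(e^{-\|\xi\|^2/2})\).*

*(b) Given \(x\) with \(\|\xi\|\le R\), the density of \(\sqrt n\,\Pi y\) is \(\Omega(e^{-\|\xi\|^2/(2\lambda)})\) at every point within distance \(1/R\) of \(\xi\).*

*Proof.* The tail bound follows by applying (2) to each coordinate.

For \(m\in\{n-1,n\}\), take \(\kappa\) coordinates of a uniform unit vector in \(\mathbb R^m\) and multiply them by \(\sqrt n\). The result has density

\[
\Theta(1)\,(1-\|\zeta\|^2/n)^{(m-\kappa-2)/2}\tag{3}
\]

at \(\zeta\). When \(\|\zeta\|=O(R)\), we have \(\|\zeta\|^4/n=O(1)\), so this density is \(\Theta(e^{-\|\zeta\|^2/2})\). This proves (a).

For (b), let \(A=(I-\xi\xi^T/n)^{1/2}\). The matrix \(A^{-1}\Pi(I-xx^T)\) has orthonormal rows lying in \(x^\perp\). Hence

\[
\sqrt n\,\Pi y=\mu\xi+\sqrt{1-\mu^2}\,A\zeta,
\]

where \(\zeta\) has density (3) with \(m=n-1\). Since \((1-\mu)/\sqrt{1-\mu^2}=\lambda^{-1/2}\), a point within \(1/R\) of \(\xi\) corresponds to a vector \(\zeta\) with

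\[
\|\zeta\|^2\le\bigl(1+O(R^2/n)\bigr)\bigl(\lambda^{-1/2}\|\xi\|+O(1/R)\bigr)^2=\|\xi\|^2/\lambda+O(1).
\]

The matrix \(\sqrt{1-\mu^2}\,A\) has determinant at most one, which gives (b). ∎

**Theorem 1.** *For every \(W\ge1\), there is a dictionary of \(H\) atoms in dimension \(\lceil L^2\rceil\), with coherence at most \(\mu\), such that every SCA of gain at most \(W\) that detects it has width at least*

\[
\max\left\{H^{1/\kappa},\ \left(\frac{H}{W^\kappa L^{\kappa+8}}\right)^{\lambda/(\lambda+\kappa)}\right\}.
\]

*For \(W=H^{o(1)}\), this is \(H^{\alpha-o(1)}\).*

*Proof.* The first term is the counting bound. Let \(h\) be the integer part of the second term. We may assume \(h\ge\kappa\), and then \(W\le H\). Adding neurons preserves detection, so it suffices to exclude width exactly \(h\). Take \(X(M,N)\) with

\[
M=\lceil hL^4\rceil,\qquad N=\lceil W^\kappa h^{\kappa/\lambda}L^{\kappa+3}\rceil.
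\]

This is allowed because \(M(N+1)=O(H/L)\).

We first reduce to finitely many networks. Suppose \(o_S\) detects \(x\). Since \(\ln g\) is 1-Lipschitz and \(\ln2>1/2\),

\[
\max_{j\in S}|\langle v_j,x-y\rangle|>\frac1{2\kappa}\qquad\text{for all }y\in X\setminus\{x\}.\tag{4}
\]

The basis vectors are atoms, so every coordinate of every \(v_j\) lies in \([-W,W]\). Round these coordinates toward zero to multiples of \(1/(8\kappa n)\). The rounded vectors have norm at most \(W\sqrt n\), and they satisfy (4) with \(1/(4\kappa)\) on the right. There are \(e^{O(hL^3)}\) rounded lists \((v_1,\dots,v_h)\).

Fix one such list. Say that a block with anchor \(x\) *defeats* it if, for every \(S\), some satellite \(y\) satisfies \(|\langle v_j,x-y\rangle|\le1/(4\kappa)\) for all \(j\in S\). We show that this has probability at least \(1/2\).

For each \(S\), choose a matrix \(\Pi_S\) as in Lemma 1 whose row space contains \(v_j\) for all \(j\in S\). Put \(\xi_S=\sqrt n\,\Pi_Sx\) and \(\theta=c(hR)^{-\kappa}\), where \(c>0\) is a small constant. By Lemma 1(a),

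\[
\|\xi_S\|\le R\quad\text{and}\quad e^{-\|\xi_S\|^2/2}\ge\theta\qquad\text{for all }S,
\]

except with probability at most \(h^\kappa\bigl(H^{-\kappa-1}+O(R^\kappa\theta)\bigr)\le1/4\).

Condition on such an anchor. For \(j\in S\) we have

\[
|\langle v_j,x-y\rangle|\le W\,\|\sqrt n\,\Pi_Sy-\xi_S\|.
\]

It is therefore enough that some satellite has \(\sqrt n\,\Pi_Sy\) within \(1/(4\kappa WR)\) of \(\xi_S\). By Lemma 1(b), each satellite does so with probability

\[
\Omega\bigl((WR)^{-\kappa}\theta^{1/\lambda}\bigr)\ge W^{-\kappa}h^{-\kappa/\lambda}L^{-\kappa-1}\ge L^2/N.
\]

The probability that some \(S\) has no such satellite is at most \(h^\kappa e^{-L^2}=o(1)\). Thus a block defeats the list with probability at least \(1/2\).

The blocks are independent. The probability that some rounded list escapes all of them is at most \(e^{O(hL^3)}2^{-M}=o(1)\). Hence some outcome has coherence at most \(\mu\) and defeats every rounded list. ∎

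## 4 SCA Parameter Construction

We now match Theorem 1 for an arbitrary dictionary. For an atom \(x\), define

\[
K_x=\{u\in\mathbb R^n:\ \langle u,x-y\rangle\ge1-\mu\ \text{ for all }y\in X\setminus\{x\}\}.
\]

We will find a short list of vectors whose \(\kappa\)-fold sums meet every \(K_x\).

The first lemma says that sums from short Gaussian lists hit a set almost as well as independent samples do. It is a dimension-free analogue, for arbitrary sets, of the product-code principle in [6]. The proof combines the second-moment argument for mutual covering [10] with Nelson's hypercontractive inequality [11]. That inequality states that the operator \(T_\rho f(w)=\mathbb E f(\rho w+\sqrt{1-\rho^2}\,G)\) satisfies

\[
\|T_\rho f\|_{1+\epsilon}\le\|f\|_{1+\rho^2\epsilon}
\]

for \(0\le\rho\le1\) and \(\epsilon>0\), with norms taken under the standard Gaussian measure.

**Lemma 2.** *Let \(Q_1,\dots,Q_\kappa>1\), and put \(\Lambda=\sum_j\ln Q_j\), \(\theta_j=(\ln Q_j)/\Lambda\) and \(k=\sqrt{(\kappa+1)\Lambda}\). Let \(A_j\) be a list of \(\lceil Q_je^k\rceil\) samples from \(\mathcal N(0,\theta_jI)\), with all samples independent. If \(\Pr[G\in K]\ge e^{-\Lambda}\), then \(A_1+\dots+A_\kappa\) meets \(K\) with probability at least \(2^{-\kappa-1}\).*

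*Proof.* Put \(p=\Pr[G\in K]\). Take independent \(a_j\sim\mathcal N(0,\theta_jI)\), and let \(a\) be their sum. For a nonempty set \(J\) of indices, define

\[
\theta_J=\sum_{j\in J}\theta_j,\qquad \psi_J=p^{-1}\Pr[a\in K\mid (a_j)_{j\in J}].
\]

Then \(\psi_J\) is \(T_{\sqrt{\theta_J}}(\mathbf 1_K/p)\) evaluated at the standard Gaussian vector \(\theta_J^{-1/2}\sum_{j\in J}a_j\). Hypercontractivity gives

\[
\mathbb E[\psi_J^\epsilon\mid a\in K]=\mathbb E\,\psi_J^{1+\epsilon}
\le\exp\left(\Lambda\,\frac{\theta_J\epsilon(1+\epsilon)}{1+\theta_J\epsilon}\right)
\le\exp\left(\Lambda\theta_J\epsilon+\frac{\Lambda\epsilon^2}4\right).
\]

By Markov's inequality with \(\epsilon=2k/\Lambda\),

\[
\Pr[\psi_J>e^{\theta_J\Lambda+k}\mid a\in K]\le e^{-k^2/\Lambda}\le2^{-\kappa-1}.
\]

Call \((a_1,\dots,a_\kappa)\) *good* if \(a\in K\) and \(\psi_J\le e^{\theta_J\Lambda+k}\) for every nonempty \(J\). Its probability \(q\) of being good is at least \(p/2\).

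Let \(Z\) count the good tuples in \(A_1\times\dots\times A_\kappa\), and put \(P=\prod_j|A_j|\). Then \(\mathbb EZ=Pq\). At most \(P^2/\prod_{j\in J}|A_j|\) ordered pairs of tuples share exactly the positions in \(J\). Both members of such a pair are good with probability at most \(qp\,e^{\theta_J\Lambda+k}\) if \(J\ne\emptyset\), and at most \(qp\) if \(J=\emptyset\). For nonempty \(J\) we also have \(\prod_{j\in J}|A_j|\ge e^{\theta_J\Lambda+k}\). Therefore

\[
\mathbb EZ^2\le2^\kappa P^2qp\le2^{\kappa+1}(\mathbb EZ)^2.
\]

The claim follows from \(\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\). ∎

Lemma 2 alone is not enough, because \(K_x\) can have very small Gaussian measure. The next lemma shows that this happens only when many other atoms compete with \(x\). It also shows that centering the Gaussian on a multiple of any one competitor makes \(x\) reasonably likely to win. When there are many competitors, a small random sample of the dictionary will contain one.

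**Lemma 3.** *There are numbers \(\Gamma=e^{O(\sqrt{L\ln L})}\ge1\) and \(t_{\max}=O(\sqrt L)\) with the following property. For every atom \(x\) of a dictionary \(X\) of coherence at most \(\mu\), there are an integer \(1\le t\le t_{\max}\), a power of two \(N\le H\), and a set \(Y\subset X\) of size \(N\) such that both*

\[
\text{(a)}\quad\Pr[G\in K_x]\ge\frac1{\Gamma N^\lambda},
\qquad\qquad
\text{(b)}\quad\Pr[ty+G\in K_x]\ge\frac1{\Gamma N}\quad\text{for all }y\in Y.
\]

*Proof.* For \(y\in X\setminus\{x\}\), put

\[
c_y=\langle x,y\rangle,\qquad\tau_y=\frac{\langle G,y-x\rangle}{1-c_y},\qquad\tau=\max_{y\ne x}\tau_y.
\]

For every \(t\),

\[
\langle tx+G,\,x-y\rangle=(1-c_y)(t-\tau_y).\tag{5}
\]

Each \(\tau_y\) is a linear function of \(G\) with Lipschitz constant at most \(\ell=\sqrt{2/(1-\mu)}\). Thus \(0\le\mathbb E\tau\le\ell\sqrt{2L}\), and the Gaussian Poincaré inequality gives \(\operatorname{Var}\tau\le\ell^2\). Choose \(t=\lceil\mathbb E\tau+2\ell+1\rceil=O(\sqrt L)\). By Chebyshev's inequality, the event

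\[
E=\{G:\ 1\le t-\tau\le4\ell+2\}
\]

has probability at least \(3/4\). By (5), \(tx+E\subseteq K_x\).

Partition \(E\) into sets \(E_y\) according to the atom \(y\) attaining \(\tau\), breaking ties in a fixed order. List their probabilities as \(p_1\ge p_2\ge\cdots\). Grouping indices dyadically gives \(3/4\le\sum_NNp_N\), where \(N\) ranges over the powers of two below \(H\). Hence \(p_N\ge1/(3NL)\) for some such \(N\). Let \(Y\) consist of the corresponding first \(N\) atoms.

To prove (b), let \(\varphi\) be the standard Gaussian density and take \(u\in tx+E_y\). By (5), \(\langle u,x-y\rangle\le8\ell+4\). Since \(\|x\|=\|y\|\),

\[
\frac{\varphi(u-ty)}{\varphi(u-tx)}=e^{-t\langle u,x-y\rangle}\ge e^{-(8\ell+4)t}.
\]

Integrating over \(tx+E_y\) gives \(\Pr[ty+G\in K_x]\ge e^{-O(\sqrt L)}/(3NL)\) for every \(y\in Y\).

To prove (a), we bound \(t\) in terms of \(N\). Write

\[
\tau_y=\frac{\langle G,\,y-c_yx\rangle}{1-c_y}-\langle G,x\rangle.
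\]

The first term is Gaussian with variance \((1+c_y)/(1-c_y)\le\lambda\). By a union bound,

\[
\max_{y\in Y}\tau_y\le\sqrt{2\lambda\ln(8NL)}+\sqrt{2\ln(8L)}
\]

except with probability at most \(1/(4L)\). The same maximum is at least \(t-4\ell-2\) on \(\bigcup_{y\in Y}E_y\), which has probability at least \(1/(3L)\). Both inequalities therefore hold for some \(G\). It follows that \(t\le\sqrt{2\lambda\ln N}+O(\sqrt{\ln L})\), and so

\[
t^2/2\le\lambda\ln N+O(\sqrt{L\ln L}).
\]

The event \(E\cap\{\langle G,x\rangle\le0\}\) has probability at least \(1/4\). On it, \(tx+G\in K_x\) and \(\varphi(tx+G)\ge e^{-t^2/2}\varphi(G)\). Integrating gives \(\Pr[G\in K_x]\ge e^{-t^2/2}/4\), which proves (a). ∎

Part (a) is useful when \(N\) is small, and part (b) when \(N\) is large. The two cases use the two inequalities in (1).

**Theorem 2.** *Every dictionary of \(H\) atoms with coherence at most \(\mu\), in any dimension, is detected by an SCA of gain \(O(L^{3/2})\) and width at most*

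\[
H^\alpha\,e^{O(\sqrt{L\ln L})}.
\]

*The product neuron assigned to an atom outputs at most \(1/H\) on every other atom.*

*Proof.* We generate lists of vectors in independent rounds. Each round has two parts.

1. Draw the lists of Lemma 2 with \(Q_1=\dots=Q_\kappa=\Gamma H^\alpha\).
2. For each power of two \(N\) with \(H^{1-\alpha}<N\le H\), draw fresh lists with \(Q_1=\Gamma NH^{\alpha-1}\) and \(Q_2=\dots=Q_\kappa=H^\alpha\). Independently sample \(\lceil H/N\rceil\) uniform atoms. Replace \(A_1\) by the list of all vectors \(ty+a\), where \(y\) is a sampled atom, \(a\in A_1\), and \(t\) is an integer between \(1\) and \(t_{\max}\).

In each case \(\Lambda=O(L)\), so every list has length at most \(H^\alpha e^{O(\sqrt{L\ln L})}\).

Fix an atom \(x\), and take \(t,N,Y\) from Lemma 3. If \(N\le H^{1-\alpha}\), then \(N^\lambda\le H^{\kappa\alpha}\) by (1). By Lemmas 2 and 3(a), the sumset from part 1 meets \(K_x\) with probability at least \(2^{-\kappa-1}\).

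If \(N>H^{1-\alpha}\), consider part 2 for this \(N\). With probability at least \(1-1/e\), some sampled atom \(y\) lies in \(Y\). By (1),

\[
Q_1\cdots Q_\kappa=\Gamma NH^{\kappa\alpha-1}\ge\Gamma N.
\]

By Lemma 3(b), we may apply Lemma 2 to \(K_x-ty\). So the modified sumset meets \(K_x\) with probability at least \(2^{-\kappa-2}\).

After \(\lceil2^{\kappa+3}L\rceil\) rounds, every \(K_x\) has been met with probability at least \(1-1/H\). A Gaussian tail bound also shows that, with probability \(1-o(1)\), all listed vectors \(a\) and all atoms \(x\) satisfy \(|\langle a,x\rangle|=O(\sqrt L)\). Fix an outcome with both properties.

Put \(s=(L+\kappa(\kappa+1))/(1-\mu)\). For each list entry \(a\), create neurons with weight \(sa\) and every integer bias of absolute value at most \(CL^{3/2}\), for a large constant \(C\). The width and gain are as stated.

For an atom \(x\), take entries \(a_1,\dots,a_\kappa\) from \(\kappa\) different lists with sum in \(K_x\). Choose their biases so that \(\langle sa_j,x\rangle+b_j\in[\kappa,\kappa+1)\), and let \(S\) be this set of neurons. Then

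\[
o_S(x)\ge\sigma(\kappa)^\kappa\ge1-\kappa e^{-\kappa}\ge\tfrac12.
\]

For every other atom \(y\),

\[
\sum_{j=1}^\kappa\bigl(\langle sa_j,y\rangle+b_j\bigr)\le\kappa(\kappa+1)-s(1-\mu)=-L.\tag{6}
\]

Since \(g(u)\le e^u\), we obtain \(o_S(y)\le1/H\). ∎

## 5 Weight Transfer

In [1], product neurons are converted into SA neurons by least squares. For the network of Theorem 2, addition suffices. Given the set \(S\) assigned to \(x\), form one neuron with weight \(\sum_{j\in S}v_j\) and bias \(\sum_{j\in S}b_j\). It outputs at least \(\sigma(\kappa^2)\ge1/2\) on \(x\). By (6), it outputs at most \(1/H\) on every other atom. We thus obtain an ordinary encoder with \(H\) neurons that detects \(X\).

The exponent cannot be lowered by asking only these transferred neurons to detect \(X\). The second bound in Theorem 1 used detection only through (4), and (4) also holds whenever the summed neuron detects \(x\). The counting bound applies as well.

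## 6 Unbounded Weights

The gain restriction cannot simply be removed from Theorem 1. Take independent standard Gaussian vectors \(u_1,\dots,u_{\kappa-1}\), put \(u_\kappa=-\sum_{j<\kappa}u_j\), and allow thresholds on a grid of spacing \(\delta\). For an atom \(x\), use the thresholds just below the values \(\langle u_j,x\rangle\). Another atom \(y\) passes all \(\kappa\) tests only if \(|\langle u_j,x-y\rangle|\le\kappa\delta\) for every \(j\), which has probability \(O(\delta^{\kappa-1})\). With \(\delta=cH^{-1/(\kappa-1)}\) for a small constant \(c\), and \(O(L)\) repetitions, sufficiently steep sigmoids detect \(X\) at width \(H^{1/(\kappa-1)}L^{O(1)}\). This is below \(H^\alpha\) when \(\kappa\ge3\) and \(\mu\) is close to one.

For \(\kappa=2\), however, large weights do not move the threshold.

**Theorem 3.** *Let \(\kappa=2\) and \(1/3<\mu<1\). There is a dictionary of \(H\) atoms in dimension \(\lceil L^2\rceil\), with coherence at most \(\mu\), such that every sigmoid SCA detecting it, with arbitrary weights, has width at least*

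\[
H^{4\mu/(1+5\mu)}/L^{O(1)}.
\]

*The exponent exceeds \(1/2\).*

*Proof.* Replace each neuron by the three halfspaces on which its output is at least \(1/2\), \(2/3\) and \(5/6\). Suppose \(o_S\) detects \(x\). Both factors are at least \(1/2\) at \(x\), so we can choose for each the highest level that \(x\) reaches. An atom \(y\) in both chosen halfspaces has \(o_S(y)\ge(3/4)^2o_S(x)\), so \(y=x\). It therefore suffices to bound the number of halfspaces needed to isolate every atom in an intersection of two. We call such an intersection a *wedge*.

Here \(\lambda>2\) and \(4\mu/(1+5\mu)=(2\lambda-2)/(3\lambda-2)\). For a large constant \(C\), set

\[
h=\lfloor H^{(2\lambda-2)/(3\lambda-2)}L^{-C}\rfloor,\qquad M=\lceil hL^4\rceil,\qquad N=\lfloor H/(2M)\rfloor-1.
\]

We show that, with probability \(1-o(1)\), no \(h\) halfspaces suffice for \(X(M,N)\). The exponents in factors \(L^{O(1)}\) below do not depend on \(C\).

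*Rounding.* On the sphere, every halfspace can be written as \(\{f\ge0\}\), where \(f(x)=\sqrt n\langle v,x\rangle+b\), \(\|v\|=1\) and \(|b|=O(L)\). Put \(\eta=H^{-2}\). Rounding \(v\) to a net and \(b\) downward gives a family \(\mathcal F\) of \(e^{O(L^3)}\) functions of this form, such that every \(f\) has some \(f'\in\mathcal F\) with \(f-\eta\le f'\le f\) on the sphere.

Call a wedge *light* if its uniform measure on the sphere is at most \(L^4/H\). With probability at least \(1-e^{O(L^3)}e^{-L^4/3}\), every wedge from \(\mathcal F\) that is not light contains a background atom.

Fix \(h\) functions from \(\mathcal F\). Say that they *serve* a block with anchor \(x\) if one of them has \(|f(x)|\le\eta\), or if one of their light wedges contains \(x\) and none of its satellites. On the event just described, halfspaces that isolate every anchor round to a list that serves every block. We will show that a fixed list serves one block with probability at most \(1/2\). The union bound \(e^{O(hL^3)}2^{-M}=o(1)\) then proves the theorem.

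*The shape of a wedge.* For a pair \(S=\{f_1,f_2\}\), possibly with \(f_1=f_2\), choose a plane containing \(v_1\) and \(v_2\). Let \(\xi_S\) be \(\sqrt n\) times the projection of \(x\) onto this plane. In these coordinates \(f_j(\xi)=\langle v_j,\xi\rangle+b_j\), and the wedge is a planar region \(D_S\). Put

\[
\epsilon_S=\|v_1+v_2\|+|b_1+b_2|=O(L).
\]

For \(\xi\in D_S\) with \(\|\xi\|\le R\), we claim that

\[
0\le f_j(\xi)\le R\epsilon_S\quad(j=1,2),\qquad
\operatorname{area}\bigl(D_S\cap B(\xi,1/R)\bigr)\ge\epsilon_S/L^{O(1)},\tag{7}
\]

where \(B(\xi,r)\) is the disc of radius \(r\) about \(\xi\). The first claim follows from \(f_1(\xi)+f_2(\xi)\le R\epsilon_S\).

For the second, \(D_S\) contains a cone with apex \(\xi\) and angle at least \(\|v_1+v_2\|\). This suffices if \(\|v_1+v_2\|\ge\epsilon_S/(4R)\). Otherwise \(|b_1+b_2|\ge3\epsilon_S/4\) and \(|\langle v_1+v_2,\xi\rangle|\le\epsilon_S/4\). The nonnegative number \(f_1(\xi)+f_2(\xi)\) is then at least \(\epsilon_S/2\), so we may assume \(f_1(\xi)\ge\epsilon_S/4\). Now \(\xi+w\in D_S\) whenever \(\|w\|\le1/R\) and \(0\le\langle v_2,w\rangle\le\epsilon_S/8\). This proves (7).

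*One wedge.* We discard the event that some listed function has \(|f(x)|\le\eta\), or that some pair has \(\|\xi_S\|>R\). Each \(f(x)\) has bounded density, so this event has probability \(O(h\eta+h^2H^{-3})=o(1)\). By (7), every wedge containing a remaining anchor has \(\epsilon_S>\eta/R\). Only \(O(L)\) dyadic scales of \(\epsilon_S\) are therefore relevant.

By (7) and Lemma 1(b), each satellite of an anchor in the wedge falls in that wedge with probability at least \(\epsilon_Se^{-\|\xi_S\|^2/(2\lambda)}/L^{O(1)}\). If this is at least \(3L/N\), all satellites miss the wedge with probability at most \(H^{-3}\). Outside a further event of probability \(o(1)\), a served block thus has a light wedge with

\[
\xi_S\in D_S,\qquad\|\xi_S\|\le R,\qquad e^{-\|\xi_S\|^2/2}\le L^{O(1)}(N\epsilon_S)^{-\lambda}.\tag{8}
\]

By (7), \(D_S\cap B(0,R)\) has area at most \(2R^2\epsilon_S\). Suppose \(\epsilon/2<\epsilon_S\le\epsilon\). Lightness and Lemma 1(a) bound the probability of (8) by \(L^{O(1)}m_\epsilon\), where

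\[
m_\epsilon=\min\{1/H,\ \epsilon(N\epsilon)^{-\lambda}\}.
\]

*All wedges at one scale.* Form a graph on the \(h\) functions whose edges are the light pairs at scale \(\epsilon\), and let \(d>0\). At most \(hd\) edges have an endpoint with at most \(d\) neighbors. Together they contribute probability at most \(L^{O(1)}hd\,m_\epsilon\).

Measure the distance between functions by \(\|v-v'\|+|b-b'|\). Among vertices with more than \(d\) neighbors, choose a maximal set of centers at pairwise distance greater than \(2\epsilon\). Two vertices with a common neighbor \(f\) both lie within \(\epsilon\) of \(-f\). The centers therefore have disjoint neighborhoods, and there are at most \(h/d\) of them.

Suppose a remaining anchor satisfies (8) for an edge not yet counted. An endpoint \(f\) of that edge has \(|f(x)|\le R\epsilon\) and lies within \(2\epsilon\) of a center \(f^*\). Since \(\|\xi_{\{f,f^*\}}\|\le R\), we get \(|f^*(x)|\le3R\epsilon\). These edges thus contribute probability \(O(hR\epsilon/d)\).

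With \(d=\sqrt{\epsilon/m_\epsilon}\), the total at this scale is at most \(L^{O(1)}h\sqrt{\epsilon m_\epsilon}\). Bounding a minimum by a weighted geometric mean gives

\[
\epsilon m_\epsilon
\le\left(\frac\epsilon H\right)^{\frac{\lambda-2}{\lambda-1}}\bigl(\epsilon^{2-\lambda}N^{-\lambda}\bigr)^{\frac1{\lambda-1}}
=\bigl(H^{\lambda-2}N^\lambda\bigr)^{-\frac1{\lambda-1}}.
\]

Since \(N\ge H/(hL^5)\),

\[
h^2\epsilon m_\epsilon\le L^{O(1)}\,h^{(3\lambda-2)/(\lambda-1)}H^{-2}\le L^{O(1)-3C}.
\]

For large \(C\), the sum over the \(O(L)\) scales is \(o(1)\). A fixed list therefore serves a block with probability \(o(1)\), as required. ∎

## 7 Conclusion

At gain \(H^{o(1)}\), detecting every atom of a dictionary of coherence at most \(\mu\) takes \(H^{\alpha+o(1)}\) neurons in the worst case. The \(H^{1/\kappa}\) scaling of the SCA is attainable, up to a subpolynomial factor, for all such dictionaries exactly when \(\mu\le1/(2\kappa-1)\). Beyond that point the optimal exponent rises, and it tends to one as \(\mu\to1\). For pairs of sigmoid neurons the threshold is the same with unrestricted weights, although we have not determined the exact exponent above it in that setting. Our lower bounds rely on the requirement that every atom be detected, and our construction treats one atom per input. We leave open the optimal width for detecting most atoms, and for inputs that combine several atoms.
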